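# Minimax Steering Direction Estimation under a Quadratic Constraint: A Sharp SDP Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a steering direction can be estimated in Gaussian disturbance of known covariance, when the direction obeys one arbitrary quadratic inequality, convex or not. The signal amplitudes in the $M$ snapshots are unknown, and the total Signal to Noise Ratio (SNR) is at least a known value $\lambda$. The loss is the fraction of output SNR given up by the filter matched to the estimate. We prove that the minimax risk equals a number $R_\star$, computed by one Semidefinite Program (SDP), up to an error $\epsilon R_\star+K_\epsilon(\lambda+M)/\lambda^2$, for every $\epsilon>0$. The constant $K_\epsilon$ is not explicit, but it is the same for all $\lambda$ and $M$, all array sizes $N\ge3$, all covariances, and all uncertainty regions. The characterization is therefore asymptotically exact whenever $R_\star\lambda^2/(\lambda+M)\to\infty$. An estimator attaining it solves the SDP off line and one eigenvalue problem on line. The constrained Maximum Likelihood (ML) estimator is not minimax: even for a conic region, its worst-case risk can be close to one while the minimax risk is close to zero.

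**Index terms.** Steering Direction Estimation, Minimax Risk, Semidefinite Programming, Rank-One Decomposition, Spiked Random Matrices.

## I. INTRODUCTION

Because of pointing and calibration errors, a sensor array usually knows the steering vector of a target only up to an uncertainty region. De Maio, Huang, Palomar, Zhang, and Farina [1] described this region by a general quadratic inequality on the unit sphere. They proved that the ML steering estimate, although defined by a non-convex fractional program, can be computed exactly by an SDP. To judge its quality they used the constrained Cramér-Rao Bound (CRB) [2], [3]. That bound ignores the inequality constraint at interior points, whereas their simulations show an error that depends on the size of the region. This leaves open what accuracy a given region permits, and whether ML reaches it.

Several lines of work give partial answers. For a linear Gaussian model, Pinsker [4] found the sharp minimax risk over an ellipsoid. Least favorable covariances and SDP-designed linear estimators appear in [5], [6]. Unknown amplitudes make the model bilinear. For that model, minimax bounds over structured sets are known up to constant or logarithmic factors [7], [8], and non-negative principal component analysis has been analyzed exactly [9]. The accuracy of the unconstrained principal eigenvector, including its phase transition, is classical [10], [11]. Exact Bayes risks are known for specified priors in the proportional limit [12], also under heteroskedasticity, where suitably weighted spectral estimators have been developed [13], [14]. To our knowledge, a sharp minimax result for the bilinear model over a general quadratic region is not available, even over an ellipsoid.

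We give such a result for both amplitude scenarios of [1] and all its uncertainty regions, assuming a known covariance and a known lower bound on the SNR. The minimax risk is characterized by one SDP, with an error term that is uniform over the region, the covariance, and the dimensions. No limiting spectrum, condition number bound, or relation between $N$ and $M$ is required. The same formula covers Pinsker's small-error regime and the regime of the phase transition.

The scalar equation behind the SDP is a worst-case version of the fixed-point equations of [12]-[14], and our estimator is related to the Bethe Hessian [15]. The converse has two main steps. First, we use the tightness theorem of [1] to round a nearly least favorable Gaussian vector onto the non-convex region, however thin the region is. Second, we prove a posterior information bound, in the spirit of [16], that survives this rounding. We also show that ML is not minimax for the conic regions of [1]. Suboptimality of constrained least squares is known in linear models; see [17].

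Section II formulates the problem. Section III presents the SDP, the estimator, and the main theorem. Section IV applies them to specific regions, and Section V concludes. The lemmas are proved in the Appendix.

### A. Notation

The symbols $(\cdot)^\dagger$, $\mathrm{tr}$, and $\succeq$ denote conjugate transpose, trace, and the semidefinite order. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A subscript $V$ denotes the projection of a vector on a subspace $V$, or the compression of a matrix to it. Standard Gaussian arrays have independent $\mathcal{CN}(0,1)$ entries.

Limits refer to sequences of problems in which all the data may vary. Positive constants $c,K$ may change from line to line, but not along the sequence. "W.h.p." means with probability tending to one, and $o_P$, $O_P$ denote orders in probability.

## II. MINIMAX STEERING ESTIMATION: PROBLEM FORMULATION

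An array of $N\ge3$ sensors observes
$$z_t=\alpha_tp+w_t,\qquad t=1,\dots,M,$$
where the $w_t$ are independent $\mathcal{CN}(0,C)$ and $C\succ0$ is known. The steering vector belongs to the non-empty set
$$\Omega=\{p\in\mathbb C^N:\ \|p\|=1,\ \ p^\dagger Ap+2\Re(b^\dagger p)+c_0\ge0\},$$
with $A$ Hermitian, $b\in\mathbb C^N$, and $c_0\in\mathbb R$. This includes cones, ellipsoids, and their exteriors. As in [1], there are two amplitude models.

1) **Scenario 1.** The $\alpha_t$ are arbitrary unknown complex numbers.
2) **Scenario 2.** $\alpha_t=\alpha\beta_t$ with known $\beta_t$. Here $\sum_t\beta_t^*z_t/\|\beta\|$ is sufficient, so all results below apply with $M=1$.

Let $\mathrm{SNR}=\sum_t|\alpha_t|^2p^\dagger C^{-1}p$. The filter $C^{-1}\hat p$ gives up the fraction
$$\ell(\hat p,p)=1-\frac{|\hat p^\dagger C^{-1}p|^2}{(\hat p^\dagger C^{-1}\hat p)(p^\dagger C^{-1}p)}$$
of the optimum output SNR. For $\lambda>0$ we study
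$$\mathcal R=\inf_{\hat p}\ \sup_{p\in\Omega,\ \mathrm{SNR}\ge\lambda}E\,\ell(\hat p,p).$$
The infimum is over all estimators, which need not take values in $\Omega$.

After whitening, the data matrix is
$$Z=C^{-1/2}[z_1,\dots,z_M]=ua^\dagger+G,\qquad \|u\|=1,\quad\|a\|^2=\mathrm{SNR},$$
with $G$ standard Gaussian. The loss of a unit vector $\hat u$ is $1-|\hat u^\dagger u|^2$. Put
$$F_0=I,\quad F_1=C^{1/2}(A+c_0I)C^{1/2},\quad F_2=C,\quad F_3=C^{1/2}bb^\dagger C^{1/2},$$
and define the compact convex set
$$\mathcal X=\Big\{X\succeq0:\ \mathrm{tr}X=1,\ \ \mathrm{tr}(F_1X)+2\sqrt{\mathrm{tr}(F_2X)\,\mathrm{tr}(F_3X)}\ge0\Big\}.$$
Since the phase of $u$ can be absorbed in $a$, the admissible directions form the set $\mathcal U=\{u:uu^\dagger\in\mathcal X\}$.

Finally, define
$$t(\rho)=\frac{\lambda^2\rho}{\lambda\rho+M}\quad(0\le\rho\le1),\qquad s=t(1)=\frac{\lambda^2}{\lambda+M}.$$
The number $s$ is an effective SNR. We often use the identity $1/s=1/\lambda+M/\lambda^2$.

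## III. THE SDP, THE MINIMAX ESTIMATOR, AND THE CONVERSE

We first introduce the SDP, then state the estimator and the main theorem, and finally reduce the theorem to four lemmas.

### A. The SDP

We use two known facts. The first is the convexity theorem of Au-Yeung and Poon [18]; see [19] for a constructive version. The second restates the tightness theorem of [1].

**Lemma 3.1:** (i) Let $B_1,B_2,B_3$ be Hermitian, and let the range of $X\succeq0$ lie in a complex subspace of dimension at least three. That subspace contains a vector $x$ with $\|x\|^2=\mathrm{tr}X$ and $x^\dagger B_ix=\mathrm{tr}(B_iX)$, $i=1,2,3$.

(ii) For every Hermitian $B$, $\max_{u\in\mathcal U}u^\dagger Bu=\max_{X\in\mathcal X}\mathrm{tr}(BX)$.

*Proof:* See Appendix A. ■

Consider the following problem in $\rho\in[0,1]$ and a Hermitian matrix $L$:
$$\mathcal P\ \begin{cases}\text{maximize}&\rho\\ \text{subject to}&\displaystyle\max_{u\in\mathcal U}\|(I-L)u\|^2+\Big(\frac1\lambda+\frac M{\lambda^2\rho}\Big)\mathrm{tr}L^2\le1-\rho.\end{cases}$$
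The pair $(0,0)$ is feasible by convention. The coefficient of $\mathrm{tr}L^2$ is $1/t(\rho)$. Denote the optimal value by $\rho_\star$, and set
$$R_\star=1-\rho_\star,\qquad e_X(t)=\mathrm{tr}\big(X(I+tX)^{-1}\big),\qquad e(t)=\max_{X\in\mathcal X}e_X(t).$$

**Lemma 3.2:** (i) A value $\rho$ is feasible for some $L$ if and only if $e(t(\rho))\le1-\rho$. These values form the interval $[0,\rho_\star]$, and $\rho_\star<1$.

(ii) If $\rho_\star<\rho<1$, then $e(t(\rho))\ge R_\star/(R_\star+\rho)$.

(iii) $\rho_\star$ is the supremum of $\rho$ over the variables $(\rho,L,\nu,\mu,\tau_1,\tau_2)$ subject to
$$\begin{gathered}\begin{bmatrix}\nu I-\sum_{i=1}^3\mu_iF_i&I-L\\ I-L&I\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\mu_2&\mu_1\\ \mu_1&\mu_3\end{bmatrix}\succeq0,\qquad\mu_1,\rho,\tau_2\ge0,\\ \mathrm{tr}L^2\le\tau_1,\qquad\mathrm{tr}L^2\le\rho\tau_2,\qquad\rho+\nu+\frac{\tau_1}\lambda+\frac{M\tau_2}{\lambda^2}\le1.\end{gathered}\tag{1}$$
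Every solution of (1) gives a feasible pair for $\mathcal P$.

*Proof:* See Appendix A. ■

The two constraints on $\mathrm{tr}L^2$ are second-order cones, so (1) defines an SDP.

### B. The Estimator and the Main Theorem

---
**Algorithm 1:** Minimax steering estimation

**Input:** $Z$, $C$, a feasible pair $(\rho,L)$ of $\mathcal P$, and a cutoff $\eta>0$.

**Output:** An estimate $\hat p$.

1. Replace the eigenvalues of $L$ above $1$ by $1$, and those below $\eta$ by $0$. Let $V$ be the range of the new $L$.
2. Find the largest $\sigma>0$ for which the following matrix on $V$ is singular:
$$H(\sigma)=(\sigma+\mathrm{tr}L)\Big(L^{-1}+\frac M\sigma I\Big)-(ZZ^\dagger)_V.$$
3. Take a unit null vector $\hat u$ of that matrix. If $V=\{0\}$ or no such $\sigma$ exists, take any unit vector.
4. Output $\hat p=C^{1/2}\hat u/\|C^{1/2}\hat u\|$.
---

The matrix $L$ does not depend on the observations. Since $\sigma H(\sigma)$ is quadratic in $\sigma$, step 2 is an eigenvalue problem of size $2\dim V$. At the selected root, $\hat u$ maximizes
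$$\frac{v^\dagger ZZ^\dagger v}{v^\dagger(L^{-1}+(M/\sigma)I)v}$$
over $V$. This is the ML ratio of [1], with the constraint replaced by a loading of the denominator.

**Theorem 3.3:** For every $\epsilon\in(0,1)$ there are $\eta>0$ and $K_\epsilon<\infty$, depending only on $\epsilon$, such that the following holds for all $N\ge3$, $M\ge1$, $\lambda>0$, $C\succ0$, and all regions $\Omega$ of Section II. Worst-case risks are taken over $p\in\Omega$ and $\mathrm{SNR}\ge\lambda$.

(i) Every estimator has worst-case risk at least $(1-\epsilon)R_\star-K_\epsilon/s$.

(ii) For every feasible pair $(\rho,L)$, Algorithm 1 has worst-case risk at most $(1+\epsilon)(1-\rho)+K_\epsilon/s$.

Consequently,
$$|\mathcal R-R_\star|\le\epsilon R_\star+K_\epsilon\frac{\lambda+M}{\lambda^2},$$
and $\mathcal R/R_\star\to1$ along every sequence of problems with $sR_\star\to\infty$.

The product $sR_\star$ is the effective number of parameters being estimated. Without a constraint and at high SNR, it is close to $N$.

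### C. Proof of the Main Theorem

Both directions use one random matrix estimate, which must hold for every ratio between the dimensions. Let $\Gamma$ be an $n\times(M-1)$ standard Gaussian matrix, and let
$$W=(\Gamma\Gamma^\dagger-MI)/\lambda.\tag{2}$$
For an $n\times n$ matrix $P\succ0$ with $\mathrm{tr}P<\lambda$, define
$$r=\frac{\mathrm{tr}P}\lambda,\qquad\kappa=\frac{M\,\mathrm{tr}P^2}{\lambda^2(1-r)^2},\qquad D=P^{-1}+\frac{Mr}{\lambda(1-r)}I.\tag{3}$$

**Lemma 3.4:** Suppose that $s\to\infty$ and $1\le n\le Ks$. Let $P$ be deterministic, with $cI\preceq P\preceq KI$, $r\le1-c$, and $\kappa\le1-c$. Then $D-W\succeq c'I$ w.h.p. for some constant $c'>0$. Moreover, for deterministic $T\succeq0$ of bounded trace, $R=(D-W)^{-1}$ satisfies
$$\mathrm{tr}(TR)=\mathrm{tr}(TP)+o_P(1),\qquad\mathrm{tr}(TR^2)=\frac{\mathrm{tr}(TP^2)}{1-\kappa}+o_P(1).$$

*Proof:* See Appendix B. ■

**Lemma 3.5:** Fix a sufficiently small $\eta$. Along any sequence of problems and feasible pairs with $s(1-\rho)\to\infty$, the worst-case risk of Algorithm 1 is at most $(1+2\eta^{1/4}+o(1))(1-\rho)$.

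*Proof:* See Appendix C. ■

The next lemma constructs a nearly least favorable Gaussian vector that almost belongs to $\mathcal U$.

**Lemma 3.6:** Fix $\beta\in(0,1)$, let $\rho_1=1-(1-\beta)R_\star$, and suppose that $sR_\star\to\infty$. Eventually there are a subspace $V$ of dimension $n\to\infty$, a vector $x\perp V$, and a covariance $\Sigma$ on $V$ with
$$\frac csI\preceq\Sigma\preceq\frac KsI,\qquad\mathrm{tr}\Sigma\le1-c,\qquad e_\Sigma(t(\rho_1))\ge1-\rho_1,$$
such that $g\sim\mathcal{CN}(0,\Sigma)$ satisfies $\mathrm{dist}(x+g,\mathcal U)^2=o_P(n/s)$. Here $c$ and $K$ depend only on $\beta$.

*Proof:* See Appendix D. ■

**Lemma 3.7:** If $sR_\star\to\infty$, then $\liminf\mathcal R/R_\star\ge1$.

*Proof:* See Appendix E. ■

*Proof of Theorem 3.3:* Choose a small $\eta$ with $2\eta^{1/4}<\epsilon$. Lemmas 3.5 and 3.7 hold along arbitrary sequences. Hence there is $d=d(\epsilon)$ such that (i) holds without the additive term when $sR_\star\ge d$, and (ii) holds without it when $s(1-\rho)\ge d$. Take $K_\epsilon=2d$. Then (i) is trivial when $sR_\star<d$, and (ii) is trivial when $s<2d$.

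It remains to prove (ii) when $\rho>\rho':=1-d/s\ge1/2$. Replacing $\rho$ by $\rho'$ increases the left side of the constraint in $\mathcal P$ by at most $(1-\rho)(\rho-\rho')/\rho'\le\rho-\rho'$. Thus $(\rho',L)$ is feasible. It defines the same estimator, whose risk is therefore at most $(1+\epsilon)d/s$. ■

## IV. APPLICATIONS

We now specialize the theorem and compare it with the ML estimator of [1].

### A. Threshold SNR

Let $N_\Omega=1/\min_{X\in\mathcal X}\mathrm{tr}X^2$. The function $J$ of Appendix A tends to $N_\Omega$ at zero, so (4) gives
$$R_\star<1\quad\Longleftrightarrow\quad\lambda>\sqrt{MN_\Omega}.$$
At or below this threshold, the worst-case risk of every estimator tends to one as $s\to\infty$.

If $\Omega$ is the whole sphere, then $J\equiv N$ and
$$R_\star=\min\Big\{1,\ \frac{N(\lambda+M)}{\lambda(\lambda+N)}\Big\}.$$
This recovers the known error of the principal eigenvector [11]. In the threshold, a general region replaces the number of sensors by $N_\Omega$.

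### B. Conic Constraint in White Disturbance

Consider Scenario 2 with $C=I$ and the cone $|p_1|^2\ge\gamma$, where $0<\gamma<1$. By symmetry and concavity, for $N>1/\gamma$,
$$e(t)=\frac\gamma{1+t\gamma}+\frac{1-\gamma}{1+t(1-\gamma)/(N-1)}.$$
Let $\lambda\to\infty$ with $N/\lambda\to y\in(0,\infty)$, and put $\chi=\sqrt{(1-\gamma)/(1-\gamma+y)}$. Lemma 3.2 and Theorem 3.3 give
$$\mathcal R\to(1-\gamma)(1-\chi^2).$$

Now let $p$ lie on the boundary of the cone, with $\mathrm{SNR}=\lambda$, and write the observation as $(z_1,z')$. It lies outside the cone w.h.p., so the ML estimate is $(\sqrt\gamma\,z_1/|z_1|,\ \sqrt{1-\gamma}\,z'/\|z'\|)$. Its inner product with $p$ tends in modulus to $\gamma+(1-\gamma)\chi$. The limiting ML risk therefore exceeds the minimax risk by
$$\gamma(1-\gamma)(1-\chi)^2>0.$$
For $\gamma=0.9$ and $y=1$, the two risks are approximately $0.135$ and $0.091$.

### C. Conic Constraint in Colored Disturbance

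The gap can approach its largest possible value. In Scenario 2, take the cone $|p_1|^2\ge1/2$ and $C=\mathrm{diag}(1,\delta,1/\delta,\dots,1/\delta)$. With $u=(u_1,u_2,u')$, the constraint becomes
$$\delta|u_2|^2+\|u'\|^2/\delta\le|u_1|^2.$$
Since $\|u'\|^2\le\delta$, keeping only the first two whitened coordinates gives $\mathcal R\le\delta+2/\lambda$.

Take $u\propto(\sqrt\delta,1,0)$ with $\mathrm{SNR}=\lambda$, and let $N\to\infty$ with $\delta$ and $\lambda$ fixed. For the whitened observation $(z_1,z_2,z')$, ML maximizes $|\hat u_1||z_1|+|\hat u_2||z_2|+\|\hat u'\|\|z'\|$. Only $\|z'\|$ diverges, so $\|\hat u'\|$ approaches its largest feasible value. This forces $\hat u_2\to0$, and the ML risk is at least $1-\delta-o(1)$. For small $\delta$ and large $\lambda$, the minimax risk is close to zero and the ML risk is close to one.

## V. CONCLUSIONS

For a known disturbance covariance and a known lower bound on the SNR, one SDP characterizes the minimax accuracy of steering estimation over any region defined by a quadratic inequality. The characterization is asymptotically exact as the effective dimension $sR_\star$ grows, and a loaded eigenvector estimator attains it. The hidden convexity that makes ML computable also yields the lower bound, although ML itself can be far from minimax.

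We have not obtained an explicit $K_\epsilon$, so the theorem gives no numerical guarantee for small arrays. Adaptation to the actual SNR, covariance estimation from secondary data, and regions whose SDP relaxation is not tight are left open.

## APPENDIX

### A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1:* Part (i) is the theorem of [18]. For (ii), take $X\in\mathcal X$ and let $v=\mathrm{tr}(BX)$. Put $P=C^{1/2}XC^{1/2}/\mathrm{tr}(CX)$ and $w=Pb/\sqrt{b^\dagger Pb}$, with $w=0$ if $Pb=0$. Then $P\succeq ww^\dagger$ and $\mathrm{tr}(AP)+2\Re(b^\dagger w)+c_0\ge0$.

Following [1], apply (i) to $\begin{bmatrix}P&w\\w^\dagger&1\end{bmatrix}$ and the three matrices
$$\begin{bmatrix}A&b\\b^\dagger&c_0\end{bmatrix},\qquad\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}C^{-1/2}(B-vI)C^{-1/2}&0\\0&0\end{bmatrix}.$$
After a phase rotation, the resulting vector is $(p,1)$ with $p\in\Omega$. Its whitened direction satisfies $u^\dagger Bu=v$. The reverse inequality is immediate. ■

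*Proof of Lemma 3.2:* For $t>0$, the convex function $\mathrm{tr}((I-L)^2X)+\mathrm{tr}L^2/t$ is minimized at $L=tX(I+tX)^{-1}$, with value $e_X(t)$. By Lemma 3.1(ii) and the minimax theorem,
$$e(t)=\min_L\Big\{\max_{u\in\mathcal U}\|(I-L)u\|^2+\mathrm{tr}L^2/t\Big\}.$$
This proves the feasibility criterion. The value $\rho=1$ is infeasible because $e>0$.

Let $x_i$ be the eigenvalues of $X\in\mathcal X$. The ratio $(1-e_X(t))/(te_X(t))$ is the mean of the $x_i$ with weights proportional to $x_i/(1+tx_i)$. Increasing $t$ shifts these weights toward smaller $x_i$, so the ratio is non-increasing. Hence $J(t)=te(t)/(1-e(t))$ is non-decreasing. For $0<\rho<1$, feasibility is equivalent to
$$J(t(\rho))\le\frac{\lambda^2(1-\rho)}{\lambda\rho+M}.\tag{4}$$
Both sides are continuous and the right side is strictly decreasing. This proves (i), and shows that (4) is strict for $0<\rho<\rho_\star$.

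For $\rho_\star<\rho'<\rho$ we have $J(t(\rho))\ge J(t(\rho'))>\lambda^2(1-\rho')/(\lambda\rho+M)$. Letting $\rho'\downarrow\rho_\star$ gives $e/(1-e)\ge R_\star/\rho$ at $t(\rho)$, which is (ii).

Finally, let $X\succeq0$ have unit trace. The infimum of $\sum_i\mu_i\mathrm{tr}(F_iX)$ over the multipliers allowed in (1) is $0$ if $X\in\mathcal X$, and $-\infty$ otherwise. The minimax theorem therefore gives
$$\max_{u\in\mathcal U}\|(I-L)u\|^2=\inf_\mu\lambda_{\max}\Big((I-L)^2+\sum_i\mu_iF_i\Big).$$
By a Schur complement, (1) implies feasibility in $\mathcal P$. Conversely, every $0<\rho<\rho_\star$ is feasible in (1), because (4) is strict. So is $\rho=0$, with $L=0$ and $\nu=1$. ■

### B. Proof of Lemma 3.4

The standard Gaussian covariance bound [20, Theorem 4.6.1], applied to real and imaginary parts, gives for all $x\ge0$
$$\Pr\Big\{\|W\|>K\Big(\sqrt{\frac{n+x}s}+\frac{n+x}s\Big)\Big\}\le2e^{-x}.\tag{5}$$
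In particular, $\|W\|\le K$ w.h.p. Note also that $n/\lambda$ and $Mn/\lambda^2$ are bounded.

*Step 1: $D-W\succeq-o(1)I$ w.h.p., without the assumption on $\kappa$.* Put
$$\Theta=\lambda D+MI=\lambda P^{-1}+\frac M{1-r}I.$$
Its eigenvalues lie between $c(\lambda+M)$ and $K(\lambda+M)$, and we may take it diagonal. Let $\Gamma_0$ be a real standard Gaussian matrix of the same size as $\Gamma$, and let $\phi=\|\Theta^{-1/2}\Gamma_0\|$.

For real Gaussian vectors $g,h$ and unit vectors $w$, the increments of $v^T\Gamma_0w$ are dominated by those of $\|v\|h^Tw+g^Tv$. The Sudakov-Fernique and Cauchy-Schwarz inequalities give
$$E\phi\le E\max_{v^T\Theta v\le1}\big(\sqrt M\|v\|+g^Tv\big)\le E\sqrt{1-r+g^TPg/\lambda}\le1.$$
By Gaussian concentration, $E\phi^{2k}\le Ee^{2k(\phi-1)}\le e^{Kk^2/(\lambda+M)}$.

Each mixed moment $E[\zeta^i\bar\zeta^{\,l}]$ of a standard complex Gaussian lies between zero and the moment of order $i+l$ of a standard real one. Expanding $\mathrm{tr}(\Theta^{-1}\Gamma\Gamma^\dagger)^k$ in monomials therefore gives
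$$E\|\Theta^{-1/2}\Gamma\|^{2k}\le nE\phi^{2k}\le ne^{Kk^2/(\lambda+M)}.$$
Take $k=\lceil\lambda s^{-1/4}\rceil$ and $\delta=(K+1)k/(\lambda+M)$. By Markov's inequality, outside an event of probability at most $ne^{-\sqrt s}$,
$$\Gamma\Gamma^\dagger\preceq e^\delta\Theta\preceq\Theta+o(\lambda)I.$$
This is the claim.

*Step 2: a gap.* For complex $\omega$, let $P_\omega=(P^{-1}+\omega I)^{-1}$, and define $r_\omega,D_\omega$ by (3). Then $D_\omega=D+z(\omega)I$, where
$$z(\omega)=\omega+\frac M\lambda\,\frac{r_\omega-r}{(1-r_\omega)(1-r)}.$$
On a half-plane $\Re\omega>-\omega_0$, the function $z(\omega)-\omega$ is analytic and uniformly bounded. After reducing $\omega_0$, so are its first two derivatives. Moreover, $z(0)=0$ and $z'(\omega)\ge z'(0)=1-\kappa\ge c$ for real $\omega\ge0$.

Thus $z(-\omega_1)\le-c\omega_1/2$ for a small constant $\omega_1>0$. Step 1 applied to $P_{-\omega_1}$ gives $D-W\succeq c'I$ w.h.p.

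*Step 3: the resolvent far from the real axis.* We use the Gaussian calculus of [21]. Fix $\omega$ with real part $1$ and a large imaginary part $y$. Write $R_\omega=(D_\omega-W)^{-1}$, so that $\|R_\omega\|\le2/y$. Since $E\|\Gamma\|^2\le K(\lambda+M)$, the Poincaré inequality gives
$$\mathrm{Var}\,\mathrm{tr}(TR_\omega)\le K\|T\|_F^2/s.\tag{6}$$
In particular, $\hat r=\mathrm{tr}R_\omega/\lambda$ has standard deviation $O(1/\lambda)$. Put $m=E\hat r$. For large $y$, both $|m|$ and $|r_\omega|$ are at most $1/2$.

Gaussian integration by parts gives $E[(1-\hat r)\Gamma\Gamma^\dagger R_\omega]=(M-1)ER_\omega$, that is,
$$E[(1-\hat r)WR_\omega]=\lambda^{-1}E[(M\hat r-1)R_\omega].$$
Substitute $WR_\omega=D_\omega R_\omega-I$ and replace $\hat r$ by $m$. The error is $O(1/\lambda+M/\lambda^2)=O(1/s)$ in operator norm. We obtain
$$ER_\omega-P_\omega=-\frac{M(r_\omega-m)}{\lambda(1-r_\omega)(1-m)}P_\omega ER_\omega+O(1/s).$$
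Since $|r_\omega-m|\le(n/\lambda)\|ER_\omega-P_\omega\|$, the first term on the right has norm at most $Ky^{-2}\|ER_\omega-P_\omega\|$. For large $y$, it follows that $\|ER_\omega-P_\omega\|\to0$. By (6), $f(\omega)=\mathrm{tr}(T(R_\omega-P_\omega))$ tends to zero in probability.

*Step 4: continuation.* Consider the union of a thin neighborhood of $[0,\infty)$ and the set $\{\Re\omega>0,\ |\omega|>K\}$, with $K$ large. By Step 2 and (5), w.h.p. $f$ is analytic and uniformly bounded on this fixed connected domain. Step 3 and Vitali's theorem, applied along almost surely convergent subsequences, give $f(0)=o_P(1)$ and $f'(0)=o_P(1)$. Since $f'(0)=\mathrm{tr}(TP^2)-(1-\kappa)\mathrm{tr}(TR^2)$, the lemma follows. ■

### C. Proof of Lemma 3.5

Consider any sequence of true parameters. Increasing $\lambda$ preserves feasibility, increases $s$, and leaves the estimator unchanged, so we may assume that $\mathrm{SNR}=\lambda$. If $\rho<\eta^{1/4}$, the claim follows from $\ell\le1$. Passing to a subsequence, assume that $\rho\ge\eta^{1/4}$ and that $\rho$ converges.

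Let $L$ be the matrix after step 1 of the algorithm. Put $n=\dim V$, $\tau=\mathrm{tr}L^2$, and $l_i=u^\dagger L^iu$ for $i=1,2$. Step 1 does not increase $\tau$, and multiplies each eigenvalue of $(I-L)^2$ by at most $(1-\eta)^{-2}\le1+3\eta$. Hence
$$1-2l_1+l_2+\frac\tau{t(\rho)}\le(1+3\eta)(1-\rho),\qquad\eta^2n\le\tau\le(1-\rho)t(\rho)\le(1-\rho)s.\tag{7}$$
After a unitary rotation of the snapshots,
$$\frac{(ZZ^\dagger)_V-MI}\lambda=hh^\dagger+W,\qquad h=u_V+\frac g{\sqrt\lambda},\tag{8}$$
where $g$ is standard Gaussian on $V$ and is independent of the matrix $W$ in (2).

*Case 1: $\lim\rho<1$.* Define
$$q=\frac{l_1^2-M\tau/\lambda^2}{l_2+\tau/\lambda},\qquad\epsilon'=3\eta(1-\rho).$$
By (7), $2l_1-(l_2+\tau/t(\rho))\ge\rho-\epsilon'$. For small $\eta$, it follows that $l_1\ge\rho/4$ and $l_1^2\ge(\rho-\epsilon')(l_2+\tau/t(\rho))$. Using $M\tau/(\lambda^2\rho)\le1$ and $l_2\ge l_1^2$, we get
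$$q\ge\rho-17\epsilon'/\rho^2\ge\rho-51\sqrt\eta\,(1-\rho)\ge\rho/2.$$
It thus suffices to prove that $|\hat u^\dagger u|^2=q+o_P(1)$.

Put $\sigma=\theta\lambda l_1$ and $P=\vartheta L$, where $\vartheta=\lambda/(\sigma+\mathrm{tr}L)$. In the notation (3),
$$r=\frac{\mathrm{tr}L}{\sigma+\mathrm{tr}L},\qquad\kappa=\frac{M\tau}{\sigma^2},\qquad\frac{H(\sigma)}\lambda=D-W-hh^\dagger.$$
At $\theta=1$ we have $1-\kappa\ge q\ge\rho/2$. Therefore Lemma 3.4 applies for each fixed $\theta\ge1-c$. Conditionally on $W$, linear and quadratic forms in $g/\sqrt\lambda$ with bounded coefficient vectors and matrices concentrate around their means. Hence
$$h^\dagger Rh=\vartheta\Big(l_1+\frac{\mathrm{tr}L}\lambda\Big)+o_P(1)=\frac{\lambda l_1+\mathrm{tr}L}{\theta\lambda l_1+\mathrm{tr}L}+o_P(1).$$
For fixed $\theta\in[1-c,1)$, the matrix $H(\sigma)$ consequently has a negative eigenvalue w.h.p. For fixed $\theta>1$, w.h.p. $H(\sigma)/\lambda\succeq c_\theta I$ with $c_\theta>0$.

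The matrix $H(\sigma)/\lambda$ is uniformly Lipschitz in $\theta\ge1/2$. By (5), it is w.h.p. positive definite for all $\theta$ above a large constant. A finite covering argument now shows that the largest root corresponds to $\hat\theta=1+o_P(1)$.

With $R$ and $\vartheta$ evaluated at $\theta=1$, the null vector is therefore proportional to $Rh+o_P(1)$. Lemma 3.4 gives
$$u^\dagger Rh=\vartheta l_1+o_P(1),\qquad\|Rh\|^2=\frac{\vartheta^2(l_2+\tau/\lambda)}{1-\kappa}+o_P(1).$$
Thus $|\hat u^\dagger u|^2=q+o_P(1)$. The loss is bounded and $1-\rho$ is bounded away from zero, so the claim follows.

*Case 2: $\delta^2:=1-\rho\to0$.* By (7), $n/s\le K\delta^2$ and $l_1=1-O(\delta)$. Put $\xi=\|W\|+\|g\|/\sqrt\lambda+\delta$. By (5), $E\xi^4\le K\delta^4$. For any small constant $c$, the event $\xi>c$ therefore contributes $O(\delta^4)$ to the risk.

Assume $\xi\le c$, and now put $\theta=\sigma/\lambda$. Uniformly in $\theta\ge1/2$,
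$$\frac{H(\sigma)}\lambda=\theta L^{-1}-W-hh^\dagger+O(\delta^2).$$
After conjugation by $L^{1/2}$, its smallest eigenvalue is $\theta-l_1+O(\xi)$. So the largest root has $\hat\theta=1+O(\xi)$. Let $W_0=W+I/\lambda$, which has mean zero. The null vector is proportional to
$$\big(L^{-1}-W/\hat\theta+O(\delta^2)\big)^{-1}h=v+O(\xi^2),\qquad v=Lu+\frac{Lg}{\sqrt\lambda}+LW_0Lu.$$
The loss is at most the squared distance from $u$ to any multiple of $\hat u$. Also, $E\|LW_0x\|^2=(M-1)\tau\|x\|^2/\lambda^2$ for $x\in V$. By (7),
$$E\|u-v\|^2\le\|(I-L)u\|^2+\tau/s\le(1+3\eta)\delta^2.$$
The risk is therefore at most $(1+3\eta)\delta^2+O(\delta^3)$. ■

### D. Proof of Lemma 3.6

Put $t_1=t(\rho_1)$. Since $\rho_1\ge\beta$ and $t$ is concave, $\beta s\le t_1\le s$. By Lemma 3.2(ii), some $X\in\mathcal X$ satisfies
$$e_X(t_1)\ge\frac{R_\star}{1+\beta}=\frac{1-\rho_1}{1-\beta^2}.$$

*Step 1: regularizing the spectrum.* Fix a small $\theta>0$. Collect the positive eigenvalues of $X$ below $\theta/s$ into groups with sums in $[3\theta/s,4\theta/s)$, leaving a remainder of sum less than $3\theta/s$. Each group has at least three members. By Lemma 3.1(i), its block of $X$ can be replaced by a rank-one matrix in the same span, without changing $\mathrm{tr}(F_iX)$ for $i=0,\dots,3$. Call the result $X'\in\mathcal X$.

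Obtain $X_0\preceq X'$ by replacing each eigenvalue $\xi\ge\theta/s$ of $X'$ by $(1-\theta)\min\{\xi,1/(\theta s)\}$, and the others by zero. Then $\mathrm{tr}X_0\le1-\theta$, the non-zero eigenvalues of $X_0$ lie in $[c/s,K/s]$, and
$$e_{X_0}(t_1)\ge\frac{1-\theta}{(1+4\theta)(1+\theta/\beta)}\Big(e_X(t_1)-\frac{3\theta}s\Big).$$
For $\theta$ small in terms of $\beta$, the right side is eventually at least $(1+\beta^2/2)(1-\rho_1)$. In particular, $n_0=\mathrm{rank}X_0\ge csR_\star\to\infty$.

Let $\mathcal F$ be the real span of $F_0,\dots,F_3$. Lemma 3.1(i), applied to $X'-X_0$, gives a vector $x$ with
$$\mathrm{tr}(FX')=x^\dagger Fx+\mathrm{tr}(FX_0)\qquad(F\in\mathcal F).\tag{9}$$

*Step 2: removing a few directions.* Consider the compact set of positive semidefinite, unit-trace matrices in $X_0^{1/2}\mathcal FX_0^{1/2}$. From this set choose a basis $H_1,\dots,H_k$ of its span with maximal volume. Then $k\le4$, and by Cramer's rule every member of the set is a combination of the $H_i$ with coefficients in $[-1,1]$.

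Let $\Pi$ project onto the vectors in the range of $X_0$ that are orthogonal to

- all eigenvectors of $\sum_iH_i$ with eigenvalue above $n_0^{-1/2}$, and
- the four vectors $X_0^{1/2}F_ix$.

This removes at most $4\sqrt{n_0}+4$ dimensions. Define $\Sigma=X_0^{1/2}\Pi X_0^{1/2}$, with range $V$ of dimension $n$. Write $g=X_0^{1/2}\Pi\zeta$ with $\zeta$ standard Gaussian, and put $y=x+g$.

The non-zero eigenvalues of $\Sigma$ are those of $\Pi X_0\Pi$. By interlacing, they lie in $[c/s,K/s]$. Both $\mathrm{tr}\Sigma$ and $e_\Sigma(t_1)$ fall short of their values for $X_0$ by $O(\sqrt n/s)$, which is a relative error $o(1)$. This proves the three inequalities of the lemma. By construction, $x^\dagger Fg=0$ for all $F\in\mathcal F$. In particular $x\perp V$, and
$$\|y\|^2=1-\mathrm{tr}X_0+\|g\|^2=1+O_P(\sqrt n/s).\tag{10}$$

Each variable $\zeta^\dagger\Pi H_i\Pi\zeta$ has variance $\|\Pi H_i\Pi\|_F^2\le n_0^{-1/2}$. Let $\xi=o_P(1)$ be the sum of their absolute deviations from their means. By the choice of the basis,
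$$g^\dagger Fg\le(1+\xi)\,\mathrm{tr}(FX_0)\qquad\text{for all }F\in\mathcal F,\ F\succeq0.\tag{11}$$

*Step 3: rounding.* Every positive semidefinite matrix with the same four traces as $X'$ belongs to $\mathcal X$. By Lemma 3.1(ii) and SDP duality,
$$\max_{u\in\mathcal U}|u^\dagger y|^2\ge\inf\{\mathrm{tr}(FX'):\ F\in\mathcal F,\ F\succeq yy^\dagger\}.$$
There is no duality gap, because large multiples of $I$ are strictly feasible on the right.

Take a feasible $F$ with $\mathrm{tr}(FX')\le1$. Since $x^\dagger Fx\ge\|x\|^4\ge1-2\,\mathrm{tr}X_0$, equation (9) gives $\mathrm{tr}(FX_0)\le2\,\mathrm{tr}X_0$. By (9) and (11),
$$\|y\|^4\le y^\dagger Fy\le\mathrm{tr}(FX')+2\xi\,\mathrm{tr}X_0.$$
Now $\mathrm{tr}X_0\le Kn/s$, so (10) yields $\max_{u\in\mathcal U}|u^\dagger y|^2\ge1-o_P(n/s)$. The set $\mathcal U$ is invariant under phase rotations. Using (10) again, $\mathrm{dist}(y,\mathcal U)^2=o_P(n/s)$. ■

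### E. Proof of Lemma 3.7

Fix $\beta\in(0,1)$ and an arbitrary sequence of estimators $\hat u$. For randomized estimators, condition on the independent seed. Take $V,x,\Sigma$ from Lemma 3.6, and note that $n\le Ks$. Let $y=x+g$, and let $u$ be a measurably chosen nearest point to $y$ in $\mathcal U$.

*Step 1: a fixed point.* The function $\Phi(\rho)=1-e_\Sigma(t(\rho))$ is increasing and concave, with $\Phi(0)\ge c$ and $\Phi(\rho_1)\le\rho_1$. It therefore has a fixed point $\rho_0\in[c,\rho_1]$, with $\Phi'(\rho_0)\le1-c$. Set $P=s(\Sigma^{-1}+t(\rho_0)I)^{-1}$. Then $cI\preceq P\preceq KI$, and substitution in (3) gives
$$\mathrm{tr}P=s(1-\rho_0),\qquad1-r=\frac{M+\lambda\rho_0}{M+\lambda},\qquad\kappa=\Phi'(\rho_0),\qquad D=(s\Sigma)^{-1}+I.\tag{12}$$
Thus Lemma 3.4 applies.

*Step 2: an admissible prior and a reference law.* We use three laws for $(g,Z)$, in all of which $g\sim\mathcal{CN}(0,\Sigma)$ and $g,a,G$ are independent.

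- Under $\mathbb P$, $Z=ya^\dagger+G$ with $a\sim\mathcal{CN}(0,(\lambda/M)I)$.
- Under $\mathbb Q_0$, $Z=ua^\dagger+G$ with the same law of $a$.
- The law $\mathbb Q$ is obtained from $\mathbb Q_0$ by conditioning on $\lambda\le\|a\|^2\le(1+\delta)\lambda$, where $0<\delta\le1$.

The prior defining $\mathbb Q$ is supported on admissible parameters.

Let $f$ be the Gamma density of $\|a\|^2/\lambda$. It satisfies $f(v+\delta)\le e^{-\delta}f(v)$ for $v\ge1$. Also, $\inf_M\Pr\{\|a\|^2\ge\lambda\}>0$ by the central limit theorem. The conditioning event thus has probability at least $c\delta$, and $\mathbb Q\le(K/\delta)\mathbb Q_0$.

Put $Y=(ZZ^\dagger-MI)/\lambda$. With Gaussian amplitudes and direction vector $v$, the log-likelihood relative to pure noise is $\Lambda(\|v\|^2,v^\dagger Yv)$, where
$$\Lambda(x_1,x_2)=\frac{\lambda(Mx_1+\lambda x_2)}{M+\lambda x_1}-M\log\Big(1+\frac{\lambda x_1}M\Big).$$
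Its derivatives are
$$\partial_1\Lambda=-\frac{\lambda^2(Mx_1+\lambda x_2)}{(M+\lambda x_1)^2},\qquad\partial_2\Lambda=\frac{\lambda^2}{M+\lambda x_1}.$$
Hence $\nabla\Lambda(1,1)=(-s,s)$, and the second derivatives are $O(s)$ in a fixed neighborhood of $(1,1)$.

Given $g$, and for small $\|u-y\|$, the Kullback-Leibler divergence of $\mathbb Q_0$ from $\mathbb P$ is
$$\Lambda(1,1)-\Lambda(\|y\|^2,|y^\dagger u|^2)=s(\|y\|^2-|y^\dagger u|^2)+O(s\|u-y\|^2)=O(s\|u-y\|^2).$$
This is $o_P(n)$. The positive part of a log-likelihood ratio has mean at most the divergence plus one. So there is a sequence $\epsilon_1\to0$ with $\mathbb Q_0\{\log(d\mathbb Q_0/d\mathbb P)>\epsilon_1n\}\le\epsilon_1$. Choosing $\delta=\max\{\sqrt{\epsilon_1},1/n\}$ gives
$$\log(d\mathbb Q/d\mathbb P)\le o(n)\quad\text{w.h.p. under }\mathbb Q.\tag{13}$$

From now on, probabilities refer to $\mathbb Q$. Given $(g,a)$, the variable $y^\dagger Yy$ has mean $\|a\|^2|u^\dagger y|^2/\lambda$ and variance $O(\|y\|^4/s)$. Therefore
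$$(\|y\|^2,\ y^\dagger Yy)=(1,1)+o_P(1).\tag{14}$$

*Step 3: a data-dependent dilation.* Let $S=D-Y_V$. As in (8), $S$ equals $D-W$ minus a positive semidefinite matrix of rank at most one, and $\|Y_V\|\le K$ w.h.p. By Lemma 3.4 and interlacing, the second smallest eigenvalue of $S$ is at least $c'$ w.h.p.

On that event, let $v_0$ be a unit eigenvector for the smallest eigenvalue. Let $S^+$ be the inverse of $S$ on $v_0^\perp$, extended by zero. Let $\Pi$ project onto the orthogonal complement in $V$ of the three vectors
$$\hat u_V,\qquad v_0,\qquad S^+(Yx)_V.$$
Set $B=S^+\Pi$, and set $B=0$ off the event. Then $B$ is a function of $Z$ alone, and $\|B\|\le1/c'$. On the event,
$$(Bg)^\dagger Yx=0,\qquad(Bg)^\dagger Sg=\|\Pi g\|^2.\tag{15}$$
Interlacing and Lemma 3.4 with $T=I/n$ give
$$\mathrm{tr}B\ge\mathrm{tr}(D-W)^{-1}-4/c'=\mathrm{tr}P-o_P(n).\tag{16}$$

Fix a small $\vartheta\in(0,c'/2)$. Let $\pi(g,Z)$ be the joint density under $\mathbb P$, and define
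$$\Delta=\log\frac{\pi\big((I+\vartheta B)g,\,Z\big)\,|\det(I+\vartheta B)|^2}{\pi(g,Z)}.$$
A change of variables in $g$, for each fixed $Z$, shows that $E_{\mathbb P}e^\Delta=1$. Markov's inequality gives $\mathbb Q\{\Delta-\log(d\mathbb Q/d\mathbb P)>\sqrt n\}\le e^{-\sqrt n}$. By (13),
$$\Delta\le o(n)\quad\text{w.h.p.}\tag{17}$$

*Step 4: expansion.* Up to a function of $Z$, $\log\pi$ equals $-g^\dagger\Sigma^{-1}g+\Lambda(\|y\|^2,y^\dagger Yy)$. By (15) and $x\perp V$, the dilation changes the two arguments of $\Lambda$ by
$$2\vartheta\Re\big((Bg)^\dagger g\big)+O(\vartheta^2\|g\|^2)\qquad\text{and}\qquad2\vartheta\Re\big((Bg)^\dagger Y_Vg\big)+O(\vartheta^2\|g\|^2).$$
W.h.p., $s\|g\|^2\le Kn$. Taylor's formula, together with (12), (14), and (15), gives
$$\Delta=2\vartheta\big(\mathrm{tr}B-s\|\Pi g\|^2\big)+O(\vartheta^2n)+o_P(n),$$
where the constant in $O(\cdot)$ does not depend on $\vartheta$. Combine this with (16), (17), and $\mathrm{tr}P=s(1-\rho_0)\ge cn$. W.h.p.,
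$$\|\Pi g\|^2\ge(1-K\vartheta-o(1))(1-\rho_0).$$

The range of $\Pi$ is orthogonal to both $\hat u$ and $x$. Hence
$$\sqrt{1-|\hat u^\dagger u|^2}\ge\|\Pi u\|\ge\|\Pi g\|-\|u-y\|,$$
and $\|u-y\|^2=o_P(n/s)=o_P(1-\rho_0)$. Since $1-\rho_0\ge(1-\beta)R_\star$, the average risk under $\mathbb Q$ is at least
$$(1-K\vartheta-o(1))(1-\beta)R_\star.$$
The worst-case risk is no smaller. Letting $\vartheta\to0$ and then $\beta\to0$ completes the proof. ■

## REFERENCES

[1] A. De Maio, Y. Huang, D. P. Palomar, S. Zhang, and A. Farina, "Fractional QCQP with Applications in ML Steering Direction Estimation for Radar Detection," *IEEE Trans. on Signal Processing*, Vol. 59, 2011.

[2] J. D. Gorman and A. O. Hero, "Lower Bounds for Parametric Estimation with Constraints," *IEEE Trans. on Information Theory*, Vol. 36, 1990.

[3] P. Stoica and B. C. Ng, "On the Cramér-Rao Bound under Parametric Constraints," *IEEE Signal Processing Letters*, Vol. 5, 1998.

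[4] M. S. Pinsker, "Optimal Filtering of Square-Integrable Signals in Gaussian Noise," *Problems of Information Transmission*, Vol. 16, 1980.

[5] J. Pilz, "Minimax Linear Regression Estimation with Symmetric Parameter Restrictions," *Journal of Statistical Planning and Inference*, Vol. 13, 1986.

[6] A. Juditsky and A. Nemirovski, "Near-Optimality of Linear Recovery in Gaussian Observation Scheme under $\|\cdot\|_2^2$-Loss," *Annals of Statistics*, Vol. 46, 2018.

[7] T. T. Cai, H. Li, and R. Ma, "Optimal Structured Principal Subspace Estimation: Metric Entropy and Minimax Rates," arXiv:2002.07624, 2020.

[8] Y. Yi and M. Neykov, "Non-Sparse PCA in High Dimensions via Cone Projected Power Iteration," arXiv:2005.07587, 2020.

[9] A. Montanari and E. Richard, "Non-negative Principal Component Analysis: Message Passing Algorithms and Sharp Asymptotics," arXiv:1406.4775, 2014.

[10] J. Baik, G. Ben Arous, and S. Péché, "Phase Transition of the Largest Eigenvalue for Nonnull Complex Sample Covariance Matrices," *Annals of Probability*, Vol. 33, 2005.

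[11] F. Benaych-Georges and R. R. Nadakuditi, "The Singular Values and Vectors of Low Rank Perturbations of Large Rectangular Random Matrices," *Journal of Multivariate Analysis*, Vol. 111, 2012.

[12] L. Miolane, "Fundamental Limits of Low-Rank Matrix Estimation: The Non-Symmetric Case," arXiv:1702.00473, 2017.

[13] J. K. Behne and G. Reeves, "Fundamental Limits for Rank-One Matrix Estimation with Groupwise Heteroskedasticity," *Proc. AISTATS*, 2022.

[14] Y. Zhang and M. Mondelli, "Matrix Denoising with Doubly Heteroscedastic Noise: Fundamental Limits and Optimal Spectral Methods," *Proc. NeurIPS*, 2024.

[15] A. Saade, F. Krzakala, and L. Zdeborová, "Spectral Clustering of Graphs with the Bethe Hessian," *Proc. NIPS*, 2014.

[16] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, "Some Classes of Global Cramér-Rao Bounds," *Annals of Statistics*, Vol. 15, 1987.

[17] S. Chatterjee, "A New Perspective on Least Squares under Convex Constraint," *Annals of Statistics*, Vol. 42, 2014.

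[18] Y. H. Au-Yeung and Y. T. Poon, "A Remark on the Convexity and Positive Definiteness Concerning Hermitian Matrices," *Southeast Asian Bulletin of Mathematics*, Vol. 3, 1979.

[19] W. Ai, Y. Huang, and S. Zhang, "New Results on Hermitian Matrix Rank-One Decomposition," *Mathematical Programming*, Vol. 128, 2011.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, American Mathematical Society, 2011.
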